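\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\title{The cost of the likelihood in Markovian-regime-switching models with independent regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Markovian-regime-switching model with \(k\) independent AR(1) regimes and a series of length \(T\), the forward algorithm of Bean, Lewis and Nguyen takes order \(T^{k+1}\) operations. We show that, for a fixed number of stationary Gaussian regimes, one power of \(T\) can be saved, and that under a satisfiability hypothesis no more can be saved. Let \(\tau\) be the longest relaxation time of the regimes and \(b\) the number of bits of precision. We compute the loglikelihood to that precision in time \(T\min(T,\tau)^{k-1}b^{O(1)}\). Conversely, for \(k\ge2\) AR(1) regimes and two i.i.d.\ regimes, a worst-case improvement by any power of \(T\), on instances with \(\tau\le T^\gamma\) for any fixed \(\gamma\in(0,1]\), would decide satisfiability of nondeterministic branching programs exponentially faster than exhaustive search. This holds even if the loglikelihood may be wrong by any fixed power of \(T\), and it also holds for smoothed probabilities with error \(1/3\).
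\end{abstract}

\noindent\textit{Keywords}: forward-backward algorithm, Markov-switching time series, conditional lower bound, branching program

\section{Introduction}

In a Markovian-regime-switching (MRS) model with independent regimes, several processes run side by side and a hidden Markov chain chooses which one is recorded. Such models are used for electricity prices, because a spike then leaves the base price undisturbed \cite{JW}. The law of an observation from an autoregressive regime depends on when that regime was last recorded, and this time is hidden.

Bean, Lewis and Nguyen \cite{BLN} obtained exact forward and backward algorithms by adding these times to the hidden state. With \(M\) regimes, of which \(k<M\) are AR(1), their algorithms use \(O(M^2T^{k+1}k^k)\) multiplications. If the memory of each regime is cut off after \(D\) steps, the cost falls to \(O(M^2TD^kk^k)\). A Gaussian AR(1) process has only three parameters, so one might hope that a better method would remove \(k\) from these exponents.

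We show that this cannot be done, unless satisfiability of branching programs can be decided exponentially faster than by exhaustive search. Let \(\tau=\max_i(1-|\phi_i|)^{-1}\), where the \(\phi_i\) are the autoregressive coefficients. For \(k\ge2\), \(M=k+2\) and \(\tau\le T^\gamma\) with \(0<\gamma\le1\), Theorem~\ref{thm:lower} shows that even a very rough value of the loglikelihood then needs time \(T^{1+(k-1)\gamma-o(1)}\) in the worst case. So do the smoothed probabilities, which form the E-step of the EM algorithm.

For the loglikelihood this bound is attained. Theorem~\ref{thm:upper} gives an algorithm that takes time \(T\min(T,\tau)^{k-1}\), up to a polynomial in the number of bits of precision, for all stationary Gaussian regimes and all data. Under the hypothesis, the best exponent of \(T\) that depends on \(k\) alone is therefore exactly \(k\). The hard instances have a transition matrix with zero entries, and their data are chosen by an adversary. The algorithm is meant to locate the exponent, and we make no claim about its speed in practice.

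Section~\ref{sec:model} fixes the model and Section~\ref{sec:existing} reviews earlier work. The lower bound is proved in Section~\ref{sec:lower} and the algorithm is constructed in Section~\ref{sec:upper}. Section~\ref{sec:end} lists what remains open.

\subsection{The model and its likelihood}\label{sec:model}

Let \(\{R_t\}\) be a Markov chain on \(\{1,\dots,M\}\) with transition matrix \(P=[p_{ij}]\) and initial distribution \(\pi\). For \(i\le k<M\), regime \(i\) is the stationary Gaussian process
\[
B^i_t=\alpha_i+\phi_iB^i_{t-1}+\sigma_i\varepsilon^i_t,\qquad |\phi_i|<1,\quad \sigma_i>0,
\]
with mean \(\mu_i\) and variance \(v_i\). It evolves whether or not it is observed. The other regimes are i.i.d.\ Gaussian. The regimes and the chain are independent, and \(X_t\) is the value of regime \(R_t\) at time \(t\). We call \(t\) a \emph{visit} to regime \(R_t\).

Fix observations \(x_0,\dots,x_T\), with \(T\ge1\). For \(j>k\), let \(f_j(t)\) be the density of regime \(j\) at \(x_t\). For \(i\le k\) and \(s<t\), let \(f_i(s,t)\) be the density at \(x_t\) of
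\[
N\big(\mu_i+\phi_i^{t-s}(x_s-\mu_i),\ v_i(1-\phi_i^{2(t-s)})\big),
\]
and let \(f_i(-\infty,t)\) be the density at \(x_t\) of \(N(\mu_i,v_i)\).

The \emph{weight} of a path \(r=(r_0,\dots,r_T)\) is its probability under the chain, multiplied by one density for each \(t\). This density is \(f_{r_t}(t)\) if \(r_t>k\). Otherwise it is \(f_{r_t}(s,t)\), where \(s\) is the preceding visit to \(r_t\), or \(-\infty\) if there is none. The likelihood \(L\) is the sum of all weights. The smoothed probability \(\mathbb P(R_t=i\mid x_{0:T})\) is the share of \(L\) carried by paths with \(r_t=i\).

An instance has \emph{precision} \(b\) if \(b\ge\log_2(T+1)\) and all observations and parameters are ratios of integers of absolute value at most \(2^b\). The parameters are \(P\), \(\pi\), the \(\alpha_i,\phi_i,\sigma_i^2\), and the means and variances of the i.i.d.\ regimes. Time is measured in bit operations on a random-access machine. Logarithms are natural unless marked otherwise.

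\subsection{Existing methods and lower bounds}\label{sec:existing}

The method of Janczura and Weron \cite{JW} replaces the unobserved lagged values by estimates. It is fast, but \cite{BLN} gives a simulated example on which it fails. The exact and truncated algorithms of \cite{BLN} are the starting point here. We know of no earlier lower bound for this model.

Exact inference is NP-hard for interleaved hidden Markov processes \cite{Landwehr}, and approximate inference is NP-hard for conditionally linear Gaussian networks \cite{LP}. Backurs and Tzamos \cite{BT} give a conditional lower bound for the Viterbi algorithm in terms of the number of states. Those results can encode a hard instance in the description of the model. In our problem the model has a fixed number of parameters, so the instance has to be encoded in one scalar time series.

Splitting the variables of a satisfiability instance into \(k\) groups, to obtain an exponent \(k\), is due to Williams and to P\u{a}tra\c{s}cu and Williams \cite{Williams,PW}. Starting such reductions from branching programs is due to Abboud, Hansen, Vassilevska Williams and Williams \cite{AHVW}. The choice of hypothesis now matters, because the subexponential algorithms for clauses of bounded width announced in October 2026 refute the usual strong exponential time hypothesis; see \cite{MIT}. Our hypothesis follows from the version of Cygan et al.\ \cite{Cygan} for clauses of unbounded width, which \cite[Section 1.2]{MIT} records as still open.

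Our algorithm needs sums of Gaussian densities with small \emph{relative} error. The fast Gauss transform \cite{GS} controls the error only relative to the total input weight. Gupta et al.\ \cite{Gupta} and Huang and Chen \cite{HC} obtain relative error for exponentials of low-dimensional inner products, the latter in near-linear time up to dimension three. We borrow their device of approximating the exponential by a polynomial near the maximum. Their theorems do not apply directly, since the variance in \(f_i(s,t)\) depends on both \(s\) and \(t\). We also use the standard bound on envelopes of parabolas \cite{SA}, and a scaling argument in the manner of \cite{GT}.

\section{A lower bound}\label{sec:lower}

A \emph{branching program} on \(\nu\) Boolean variables, of width \(w\) and length \(d\), has steps \(j=1,\dots,d\). Step \(j\) names one of the variables, written \(\xi^{(j)}\), and two sets \(E_j^0,E_j^1\subseteq\{0,\dots,w-1\}^2\). All pairs in \(E_1^0\cup E_1^1\) have first coordinate \(0\). An assignment is \emph{accepted} if there are \(q_0,\dots,q_d\) such that
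\[
(q_{j-1},q_j)\in E_j^{\xi^{(j)}}\qquad\text{for all }j.
\]
The program is \emph{satisfiable} if it accepts some assignment, and its size is \(S=\nu+wd\).

\begin{hypothesis}\label{hyp}
There is no \(\eta>0\) for which satisfiability of branching programs can be decided in time \(2^{(1-\eta)\nu}S^{O(1)}\).
\end{hypothesis}

A formula in conjunctive normal form is such a program of width two: read the literals in order, and remember whether the current clause is already satisfied. So if Hypothesis~\ref{hyp} fails, formulas with \(m\) clauses of arbitrary width can be decided in time \(2^{(1-\eta)\nu}(m+\nu)^{O(1)}\).

\begin{theorem}[Lower bound]\label{thm:lower}
Assume Hypothesis~\ref{hyp}. Fix \(k\ge2\), \(\gamma\in(0,1]\), \(C\ge0\) and \(\varepsilon>0\), and put \(\lambda=1+(k-1)\gamma\). No algorithm running in time \(T^{\lambda-\varepsilon}b^{O(1)}\) performs either of the following tasks on all instances with \(M=k+2\) and \(\tau\le T^\gamma\):
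\begin{enumerate}
\item[(i)] compute \(\log L\) to within \(T^C\);
\item[(ii)] compute \(\mathbb P(R_t=1\mid x_{0:T})\) to within \(1/3\) for every \(t\).
\end{enumerate}
\end{theorem}

If the hypothesis is assumed for randomised algorithms, the same proof covers randomised algorithms.

The construction uses three ideas. First, an AR(1) regime seen far from its mean is committed to a decaying trajectory, and the choice of trajectory stores part of an assignment. Second, the two i.i.d.\ regimes alternate, and a parity constraint forces exactly one AR(1) visit in each block of data. This tests a disjunction of conditions on the \(k\) stored values. Third, a small change of trajectory is expensive after a short absence but cheap after a long one. Regimes 1 and 2 can therefore take turns to carry the state of the program.

\subsection{The model}

Take a branching program, and add unused variables so that \(k\) divides \(\nu\). Let \(n\le2^{\nu/k}\) be a power of two. Divide the variables into \(k\) equal groups, and divide the assignments of each group into lists of length \(n\). A \emph{subproblem} consists of one list for each group, so there are \(J=2^\nu/n^k\) subproblems. A subproblem is \emph{solvable} if one entry from each of its lists can be combined into an accepted assignment. Put
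\[
\ell=2(knw+1)+1,\qquad h=512dw^4,\qquad W=\big(k+d(h+2w^2)\big)\ell,\qquad \tau=2W.
\]
Fix an integer \(c\ge\max(3,C+1)\). Let \(T\) be an integer such that, with \(K=T^c\),
\begin{equation}\label{eq:T}
T\ge J(W+2\tau\log K+2).
\end{equation}
We assume that \(T\) exceeds a large constant. Until the choice of parameters at the end of Section~\ref{sec:eval}, all constants depend on \(c\) only.

Each regime \(i\le k\) has coefficient \(\phi=1-1/\tau\), variance \(v_i=1\) and mean \(\mu_i=iK^2\). The two i.i.d.\ regimes are called \(U\) and \(V\), and have laws \(N(0,K^{10})\) and \(N(0,K^6)\). The chain starts in \(U\), and its nonzero transition probabilities are
\[
p_{UV}=1,\qquad p_{VU}=p_{Vi}=\frac1{k+1},\qquad p_{iU}=1\qquad(i\le k).
\]
A path of positive probability is thus a concatenation of words \(UV\) and \(UVi\), the last of which may be incomplete. From now on we consider only such paths.

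\subsection{Constructing the data}

A \emph{slot of regime \(i\)} is a triple \((i,a,q)\) with \(1\le a\le n\) and \(0\le q<w\). Regime 1 has one more slot, \((1,0,0)\), called the \emph{wildcard}. We call \((a,q)\) the \emph{label} of the slot.

A \emph{marker} is an observation equal to \(K^5\). A \emph{block} consists of \(\ell\) observations: a marker and then, for each slot in lexicographic order, a zero followed by the value of the slot. In a given block each slot is \emph{open} or \emph{closed}, and closed slots have value zero.

Let \(\iota(j)=1\) for even \(j\) and \(\iota(j)=2\) for odd \(j\). Regime \(\iota(j)\) will carry \(q_j\). The data consist of one \emph{segment} for each subproblem, and a segment has the following parts, in order.
\begin{enumerate}
\item For \(i=1,\dots,k\), a \emph{selection block}. Its open slots are all the \((i,a,0)\), including the wildcard when \(i=1\).
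\item For \(j=1,\dots,d\), \emph{stage} \(j\). This begins with \(h\) \emph{holding blocks}, whose open slots are all the slots of regime \(\iota(j-1)\). It continues with one \emph{test block} for each triple \((q,q',\beta)\) with \((q,q')\notin E_j^\beta\). The open slots of this test block are:
\begin{itemize}
\item the wildcard;
\item the slots of regime \(\iota(j-1)\) whose last coordinate is not \(q\);
\item the slots of regime \(\iota(j)\) whose last coordinate is not \(q'\);
\item the slots \((i,a,\cdot)\), \(a\ge1\), such that group \(i\) contains \(\xi^{(j)}\) and entry \(a\) of list \(i\) gives it the value \(1-\beta\).
\end{itemize}
\item A \emph{pause}: a marker followed by zeros, whose length is the least even integer not below \(2\tau\log K\).
\end{enumerate}
The blocks of a segment have total length at most \(W\). By \eqref{eq:T} all segments fit, and we extend the last pause with zeros up to time \(T\).

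It remains to give the open slots their values. Consider a segment starting at time \(t_*\), and let \(t_{i,a}\) be the time of slot \((i,a,0)\) in the \(i\)th selection block. Put \(K_0=K+1\) and \(K_a=K\) for \(a\ge1\), and define
\[
y_{i,a,q}(t)=K_a\phi^{\,t-t_{i,a}}+q\delta\phi^{\,t-t_*},
\qquad \delta=\Big(\frac{512w^2\ell K}{\tau}\Big)^{1/2}.
\]
An open slot \((i,a,q)\) at time \(t\) is given an integer value within \(1\) of \(\mu_i+y_{i,a,q}(t)\). In a selection block we take exactly \(\mu_i+K_a\).

Since \(1024w^4\ell\le\tau\le T\), we have \(\delta\ge8\) and \(w\delta\le\sqrt K\). Hence every open slot of regime \(i\) has a value within \(2K\) of \(\mu_i\), and every observation other than a marker lies in \([0,K^3]\). The instance has precision \(O(\log T)\).

\subsection{Evaluating the likelihood}\label{sec:eval}

Each density in the weight of a path has the form \((2\pi s^2)^{-1/2}e^{-z^2/2}\), where \(z\) is a standardised residual. Call \(z^2/2\) the \emph{energy} of that visit, and let \(\mathcal E(r)\) be the total energy of the path \(r\). All the variances \(s^2\) lie in \([1/\tau,K^{10}]\), and every path has probability at least \((k+1)^{-T}\). So the weight of \(r\) is \(\exp(-\mathcal E(r)+O(T\log T))\). There are at most \((k+2)^{T+1}\) paths. Writing \(\mathcal E_*\) for the least energy, we obtain, for all \(u\ge0\),
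\begin{equation}\label{eq:laplace}
\log L=-\mathcal E_*+O(T^2),\qquad
\mathbb P\big(\mathcal E(R)\ge\mathcal E_*+u\mid x_{0:T}\big)\le e^{-u+O(T^2)}.
\end{equation}

Call a path \emph{regular} if it is in \(U\) at every marker and visits each regime \(i\le k\) only at open slots of regime \(i\).

\begin{lemma}[Regular paths]\label{lem:regular}
A path that is not regular has energy at least \(K^4/8\). A regular path makes exactly one AR(1) visit in each block. Every choice of one open slot in each block gives the AR(1) visits of exactly one regular path.
\end{lemma}

\begin{proof}
A visit to \(V\) at a marker has energy \(K^4/2\). The visits to regime \(i\le k\) have total energy \(\frac12 y^\top\Sigma^{-1}y\), where \(y\) lists the centred observations and \(\Sigma\) is their covariance matrix. As \(\Sigma\) has unit diagonal, the Cauchy--Schwarz inequality bounds this below by \(\frac12\max_m y_m^2\). Any observation other than an open slot of regime \(i\) is at least \(K^2/2\) from \(\mu_i\). This proves the first claim.

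Every block starts with a marker and is followed by one, so a regular path fills it with complete words. Its length is odd, so some word has the form \(UVi\). Counting from the marker, the first such word puts its AR(1) visit at an even offset. A second would put its visit at an odd offset, where the observation is zero. Hence there is exactly one. Conversely, the slots are at the positive even offsets, and each is reached by exactly one pattern \((UV)^{m}\,UVi\,(UV)^{m'}\). Pauses are filled with words \(UV\).
\end{proof}

In each segment, a regular path first visits regime \(i\le k\) in the \(i\)th selection block. We say that it \emph{selects} the slot visited there. The \emph{cost} of the segment is the total energy of its other AR(1) visits, plus \(K\) if the wildcard is selected. This cost depends only on the slots chosen within the segment.

\begin{lemma}[Energies]\label{lem:energy}
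The energy of a regular path is \(JkK^2/2+O(T)\) plus the sum of the costs of its segments. If two consecutive visits to regime \(i\le k\) in one segment are \(\Delta\) steps apart and have labels \((a,q)\) and \((a',q')\), then the energy of the second is
\begin{enumerate}
\item[(a)] at most \(2\tau\), if the labels are equal;
\item[(b)] at least \(2K\), if \(a\ne a'\);
\item[(c)] at least \(2K\), if \(a=a'\), \(q\ne q'\) and \(\Delta\le4w^2\ell\);
\item[(d)] at most \(K/(2d)\), if \(a=a'\) and \(\Delta\ge h\ell\).
\end{enumerate}
\end{lemma}

\begin{proof}
On a regular path, each visit to \(U\) or \(V\) has energy at most \(1/2\). A visit in a selection block is either the first visit to its regime, or is separated from the preceding one by a pause. In the latter case the lag \(\Delta\) satisfies \(\phi^\Delta\le K^{-2}\), so the conditional mean is within \(2/K\) of \(\mu_i\) and the conditional variance is within \(K^{-4}\) of \(1\). In both cases the energy is \(K_a^2/2+O(1)\). Since \(K_0^2/2=K^2/2+K+1/2\) and \(Jk\le T\), the first claim follows.

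Let the second of the two visits be at time \(t\). Each trajectory satisfies \(y(t)=\phi^\Delta y(t-\Delta)\), so the energy is
\[
\frac{\big(y_{i,a',q'}(t)-y_{i,a,q}(t)+\theta\big)^2}{2(1-\phi^{2\Delta})},\qquad|\theta|\le2,
\]
where \(\theta\) comes from rounding. Because \(\Delta\le W=\tau/2\), we have
\[
\Delta/\tau\le1-\phi^{2\Delta}\le2\Delta/\tau\le1,\qquad \phi^W\ge1/2.
\]
This gives (a).

For (b), suppose by symmetry that \(a<a'\), so that \(t_{i,a'}\ge t_{i,a}+2\). Then
\[
K_{a'}\phi^{\,t-t_{i,a'}}-K_a\phi^{\,t-t_{i,a}}
\ge\tfrac12\big(K\phi^{-2}-K-1\big)\ge\frac K{2\tau}.
\]
The terms in \(\delta\) and \(\theta\) change this by at most \(\sqrt K+2\le K/(4\tau)\). So the energy is at least \(K^2/(32\tau^2)\ge2K\).

In (c) the residual has absolute value at least \(\delta/2-2\ge\delta/4\), so the energy is at least
\[
\frac{\delta^2\tau}{64\Delta}\ge\frac{\delta^2\tau}{256w^2\ell}=2K.
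\]
In (d) it has absolute value at most \(w\delta\), so the energy is at most \(w^2\delta^2\tau/(2h\ell)=K/(2d)\).
\end{proof}

\begin{lemma}[The cost of a segment]\label{lem:cost}
Consider the choices of one open slot in each block of a segment.
\begin{enumerate}
\item[(i)] Some choice has cost at most \(K+2\tau W\).
\item[(ii)] If the subproblem is solvable, some choice has cost at most \(K/2+2\tau W\).
\item[(iii)] If it is not solvable, every choice that does not select the wildcard has cost at least \(2K\).
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), select the wildcard and, for each \(i\ge2\), the slot \((i,1,0)\). Use the wildcard in every test block, and the selected slot of regime 1 or 2 in every holding block. No label changes, so Lemma~\ref{lem:energy}(a) applies.

For \(0\le j\le d\), let \emph{period} \(j\) consist of the test blocks of stage \(j\) and all blocks of stage \(j+1\), omitting stages that do not exist. It is an interval of time.

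For (ii), let entries \(a_1,\dots,a_k\) form an accepted assignment, with witness \(q_0=0,q_1,\dots,q_d\). Select the slots \((i,a_i,0)\). Regimes \(i\ge3\) keep their labels, and regime \(\iota(j)\) uses the label \((a_{\iota(j)},q_j)\) during period \(j\). Every holding block has an open slot with the required label. So does every test block of stage \(j\), because its triple differs from \((q_{j-1},q_j,\xi^{(j)})\) in some coordinate.

There are at most \(d\) changes of label. The change into period \(j\ge1\) follows the \(h\) holding blocks of stage \(j\), in which regime \(\iota(j)\) is not visited. Parts (a) and (d) of Lemma~\ref{lem:energy} give the bound.

For (iii), take a choice of cost less than \(2K\) that does not select the wildcard. By Lemma~\ref{lem:energy}(b), each regime \(i\) keeps one value \(a_i\ge1\) throughout the segment. Regime \(\iota(j)\) is visited in every holding block of period \(j\), and a stage has at most \(2w^2\) test blocks. So consecutive visits to it within that period are at most \((2w^2+1)\ell\) steps apart. By Lemma~\ref{lem:energy}(c), they all have the same last coordinate, which we call \(q_j\). If there is no such visit, put \(q_j=0\).

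Let \(\beta\) be the value of \(\xi^{(j)}\) in the assignment given by \(a_1,\dots,a_k\), and suppose that \((q_{j-1},q_j)\notin E_j^\beta\). Then stage \(j\) has a test block for \((q_{j-1},q_j,\beta)\), and it lies in both period \(j-1\) and period \(j\). The slot visited there is some \((i,a_i,q)\), with \(q=q_{j-1}\) if \(i=\iota(j-1)\) and \(q=q_j\) if \(i=\iota(j)\). None of the four rules opens such a slot, which is a contradiction. Hence the assignment is accepted and the subproblem is solvable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:T}, \(2\tau WJ\le2T^2\). Lemmas~\ref{lem:energy} and \ref{lem:cost}(i) give a regular path of energy at most \(TK^2\), which is far below the energy of any irregular path. The choices in different segments can be made independently. So, up to \(O(T)\), the least energy is \(JkK^2/2\) plus the sum of the least costs.

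Put \(E_0=J(kK^2/2+K)\). Selecting the wildcard costs at least \(K\), so Lemma~\ref{lem:cost} and \eqref{eq:laplace} give
\begin{align*}
\log L&=-E_0+O(T^2)&&\text{if the program is unsatisfiable},\\
\log L&\ge-E_0+K/2-O(T^2)&&\text{if it is satisfiable}.
\end{align*}
As \(K\ge T^3\) and \(K\ge T^{C+1}\), task (i) decides satisfiability.

Next, suppose that a regular path selects the wildcard in a solvable segment, or fails to select it in an unsolvable one. By Lemma~\ref{lem:cost}, its energy is at least \(\mathcal E_*+K/2-O(T^2)\). The same is true of every irregular path. By \eqref{eq:laplace}, the smoothed probability of regime 1 at the time \(t_{1,0}\) of a segment is therefore below \(1/4\) if the subproblem is solvable, and above \(3/4\) otherwise. So task (ii) also decides satisfiability.

Finally we choose the parameters, now allowing constants to depend on \(k\) and \(\gamma\). Take \(n=2^{\lfloor\gamma\nu/\lambda\rfloor}\), which is at most \(2^{\nu/k}\) because \(k\gamma\le\lambda\). Then \(\tau\le nS^{O(1)}\), and
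\[
J\tau\le2^\nu n^{1-k}S^{O(1)}\le2^{\nu/\lambda}S^{O(1)},\qquad
\tau^{1/\gamma}\le2^{\nu/\lambda}S^{O(1)}.
\]
For a large integer constant \(A\), the value \(T=2^{\lceil\nu/\lambda\rceil}S^A\) thus satisfies both \eqref{eq:T} and \(\tau\le T^\gamma\). Each observation can be computed in time \(S^{O(1)}\), using repeated squaring with \(O(\log T)\) bits for the powers of \(\phi\). An algorithm as in the theorem would therefore decide satisfiability in time
\[
\big(2^{\nu/\lambda}+2^{(1-\varepsilon/\lambda)\nu}\big)S^{O(1)}.
\]
Since \(\lambda>1\), this contradicts Hypothesis~\ref{hyp}.
\end{proof}

The next consequence does not use Hypothesis~\ref{hyp}.

\begin{corollary}
If \(k\) is part of the input, then both tasks in Theorem~\ref{thm:lower} are NP-hard.
\end{corollary}

\begin{proof}
Take \(k=\nu\) and \(n=2\). Then \(J=1\), and \eqref{eq:T} holds for some \(T\le S^{O(1)}\). The constants in the analysis of the likelihood did not depend on \(k\).
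\end{proof}

\paragraph{Remark 2.1: Truncation.}
With the choice recommended in \cite{BLN}, truncation at level \(D\) replaces \(f_i(s,t)\) by \(f_i(-\infty,t)\) whenever \(t-s\ge D\). For \(D=\tau\), the proof above applies to the truncated likelihood as well. Lags within a segment are less than \(D\), and visits in selection blocks still have energy \(K_a^2/2+O(1)\). In Lemma~\ref{lem:regular}, the matrix \(\Sigma\) becomes block diagonal and keeps its unit diagonal. So, under Hypothesis~\ref{hyp} and for \(k\ge2\), the cost \(O(TD^k)\) of the truncated algorithm cannot be lowered to \((TD^{k-1})^{1-\varepsilon}b^{O(1)}\).

\section{A faster forward algorithm}\label{sec:upper}

\begin{theorem}[Upper bound]\label{thm:upper}
Fix \(M>k\ge1\). There is a deterministic algorithm that, given an instance of precision \(b\), computes \(\log L\) to within \(2^{-b}\) in time \(T\min(T,\tau)^{k-1}b^{O(1)}\). The exponent of \(b\) may depend on \(k\).
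\end{theorem}

The vector of last visiting times takes only \(O(T^k)\) values in the whole series. The forward variable attached to each value is a sum of up to \(T\) terms, and the saving comes from computing these sums in batches. As Section~\ref{sec:lower} shows, a path of tiny weight can later become dominant, so every sum is needed with small relative error.

\subsection{Sums of Gaussian densities}

In the next two lemmas, \(b\ge2\) is an integer and \(Z\) is a nonempty interval of integers in \([-2^b,2^b]\). We are given two families \(\{Q_s\}\) and \(\{H_t\}\), each of at most \(n\le2^b\) polynomials of degree at most two. Their coefficients are multiples of \(2^{-b}\) of absolute value at most \(2^b\). Define
\[
Y_t=\sum_s\sum_{z\in Z}e^{Q_s(z)+H_t(z)}.
\]

\begin{lemma}[Absolute error]\label{lem:abs}
If \(Q_s+H_t\le0\) on \(Z\) for all \(s,t\), then all the \(Y_t\) can be computed to within \(2^{-b}\) in total time \(nb^{O(1)}\).
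\end{lemma}

\begin{proof}
Put \(\Lambda=6b\). Let \(g\le0\) be piecewise quadratic on \(Z\), with \(m\) pieces. The \emph{approximant} of \(e^g\) is defined to be \(0\) where \(g<-\Lambda\), and \(\sum_{j<8\Lambda}g^j/j!\) elsewhere. It is piecewise polynomial, with at most \(3m\) pieces and degree at most \(p=16\Lambda\). Its error is at most \(e^{-\Lambda}\), since \(\Lambda^{8\Lambda}/(8\Lambda)!\le(e/8)^{8\Lambda}\le e^{-\Lambda}\).

Place each family at the leaves of a balanced binary tree, of height at most \(b\). For a node \(u\) with \(|u|\) leaves, let \(F_u\) be the pointwise maximum of the polynomials at those leaves. Break ties by index. Two quadratics change order at most twice, so \(F_u\) has at most \(2|u|-1\) pieces; this is the bound for Davenport--Schinzel sequences of order two \cite{SA}. All the \(F_u\) are found by merging upwards. Endpoints of pieces are located by binary search on the intervals where a quadratic is monotone.

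For a child \(u'\) of \(u\), let \(\psi_{u'}\) be the approximant of \(\exp(F_{u'}-F_u)\). It has \(O(|u|)\) pieces. Let \(\psi_*\) be the approximant of the exponential of the sum of the two root maxima. This sum is nonpositive by assumption.

Telescoping along the paths to the leaves \(s\) and \(t\) writes \(e^{Q_s+H_t}\) as a product of at most \(2b+1\) factors in \([0,1]\). Replace each factor by its approximant, and call the resulting sum \(\widetilde Y_t\). There are at most \(2^{2b+2}\) pairs \((s,z)\), so
\[
|\widetilde Y_t-Y_t|\le2^{2b+2}\big((1+e^{-\Lambda})^{2b+1}-1\big)\le2^{-b}.
\]

We compute the \(\widetilde Y_t\) exactly. Let \(\mathcal P_u\) be the partition of \(Z\) into intervals generated by the pieces of the \(\psi_{u'}\), over all strict descendants \(u'\) of \(u\). It has \(O(|u|b)\) intervals, so these partitions have \(O(nb^2)\) intervals in total.

In the tree of the \(Q_s\), put \(\Phi_u=1\) at the leaves and \(\Phi_u=\sum_{u'}\psi_{u'}\Phi_{u'}\) elsewhere, the sum being over the children of \(u\). Then \(\Phi_u\) is a polynomial of degree at most \(pb\) on each interval of \(\mathcal P_u\). We compute its coefficients from the leaves upwards.

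In the tree of the \(H_t\), put \(\Psi_{\rm root}=\psi_*\Phi_{\rm root}\), where \(\Phi_{\rm root}\) comes from the first tree, and put \(\Psi_{u'}=\psi_{u'}\Psi_u\) for each child \(u'\) of \(u\). For each node we store only the moments
\[
\sum_{z\in I}z^j\Psi_u(z),\qquad I\in\mathcal P_u,\quad 0\le j\le p\cdot\operatorname{height}(u).
\]
At the root, \(\Psi\) is an explicit piecewise polynomial with \(O(nb)\) pieces, and the moments follow from the formulas for sums of powers. For a child \(u'\) of \(u\), the partition \(\mathcal P_u\) refines both \(\mathcal P_{u'}\) and the pieces of \(\psi_{u'}\). So the moments at \(u'\) are linear combinations of those at \(u\), and are found with \(|\mathcal P_u|b^{O(1)}\) operations. At the leaf \(t\), the only moment is \(\widetilde Y_t\).

The coefficients of all approximants have the common denominator \(2^{8\Lambda b}(8\Lambda)!\), and at most \(2b+1\) approximants are ever multiplied together. Hence all numbers have \(b^{O(1)}\) bits.
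\end{proof}

\begin{lemma}[Relative error]\label{lem:rel}
Without any sign condition, all the \(\log Y_t\) can be computed to within \(2^{-b}\) in total time \(nb^{O(1)}\).
\end{lemma}

\begin{proof}
Let \(m_t=\max_{s,z}(Q_s(z)+H_t(z))\), so that \(|m_t|\le2^{3b+3}\). Put \(\kappa=2b+4\), which is at least \(\log(n|Z|)+2\). For \(\beta=2^{-3b-4},\dots,\frac12,1\) in turn, we maintain integers \(\widehat m_t\) with
\begin{equation}\label{eq:inv}
0\le\beta(\widehat m_t-m_t)\le2\kappa.
\end{equation}
Initially \(\widehat m_t=2^{3b+3}\) will do.

Given \eqref{eq:inv}, the polynomials \(\beta Q_s\) and \(\beta(H_t-\widehat m_t)\) satisfy the sign condition of Lemma~\ref{lem:abs}. The corresponding sums \(Y'_t\) satisfy
\[
-2\kappa\le\beta(m_t-\widehat m_t)\le\log Y'_t\le\beta(m_t-\widehat m_t)+\kappa-2.
\]
Applying that lemma with a constant multiple of \(b\) in place of \(b\) therefore gives \(\log Y'_t\) to within \(2^{-b}\).

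If \(\beta=1\), we are done, since \(\log Y_t=\widehat m_t+\log Y'_t\). Otherwise choose an integer \(y_t\in[\log Y'_t,\log Y'_t+2]\), and add \(y_t/\beta\) to \(\widehat m_t\). Now \(0\le\beta(\widehat m_t-m_t)\le\kappa\), which is \eqref{eq:inv} for \(2\beta\). There are \(O(b)\) rounds.
\end{proof}

\begin{corollary}\label{cor:kernel}
Take an instance of precision \(b\), a regime \(i\le k\) and a time \(t'\). Let \(A\) be a set of times at most \(t'\), possibly including \(-\infty\), and let \(A'\) be a set of times after \(t'\). For \(s\in A\), let \(u_s\) be zero or be given by its logarithm, a multiple of \(2^{-b}\) of absolute value at most \(2^b\). If some \(u_s\) is nonzero, then the numbers
\[
\log\sum_{s\in A}u_sf_i(s,t),\qquad t\in A',
\]
can be computed to within \(2^{-b}\) in total time \((|A|+|A'|)b^{O(1)}\).
\end{corollary}

\begin{proof}
Discard the zero terms, and evaluate the terms with \(s=t'\) or \(s=-\infty\) directly. For the others, conditioning on \(B^i_{t'}\) gives
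\[
u_sf_i(s,t)=\int_{\mathbb R}e^{Q_s(y)+H_t(y)}\,dy.
\]
Here \(e^{Q_s(y)}\) is \(u_s\) times the density of \(B^i_{t'}\) at \(y\) given \(B^i_s=x_s\), and \(e^{H_t(y)}\) is the density of \(B^i_t\) at \(x_t\) given \(B^i_{t'}=y\).

Both conditional variances lie in \([\sigma_i^2,v_i]\subseteq[2^{-O(b)},2^{O(b)}]\). So \(Q_s\) and \(H_t\) have degree at most two and coefficients of size at most \(2^{O(b)}\), and the coefficient of \(y^2\) in their sum is at most \(-1/(2v_i)\). Each integrand is thus a multiple of a normal density whose mean has size at most \(2^{O(b)}\) and whose variance lies in \([2^{-O(b)},2^{O(b)}]\).

For a unimodal integrand, the error of a Riemann sum is at most twice the mesh times the maximum. With the Gaussian tail bound, this shows that a single grid, of mesh \(2^{-O(b)}\) and length \(2^{O(b)}\), gives all these integrals with relative error at most \(2^{-b-4}\). Rescale the grid to an interval of integers. Round the coefficients to \(O(b)\) bits, so that no exponent changes by more than \(2^{-b-4}\) on the grid. Then apply Lemma~\ref{lem:rel} with a constant multiple of \(b\).
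\end{proof}

\subsection{Constructing the algorithm}

We first check that old visits can be forgotten, as proposed in \cite{BLN}.

\begin{lemma}[Forgetting]\label{lem:forget}
There is an absolute constant \(c_0\) with the following property. Replacing any of the densities \(f_i(s,t)\) with \(t-s\ge c_0\tau b\) by \(f_i(-\infty,t)\) changes \(\log L\) by at most \(2^{-b-1}\).
\end{lemma}

\begin{proof}
Regard \(\log f_i(s,t)\) as a function of \(\rho=\phi_i^{t-s}\). On \([-\frac12,\frac12]\) its derivative has size at most \(2^{O(b)}\), and at \(\rho=0\) it equals \(\log f_i(-\infty,t)\). For the lags in question, \(|\rho|\le e^{-c_0b}\). So the logarithm of each nonzero weight changes by at most \((T+1)2^{O(b)}e^{-c_0b}\).
\end{proof}

Put \(D=\min(T,\lceil c_0\tau b\rceil)\). Divide the times \(1,\dots,T\) into \emph{epochs} \((t_0,t_1]\) of length \(D\), the last of which may be shorter. During the epoch \((t_0,t_1]\), treat every visit at or before \(t_0-D\) as if it had occurred at \(-\infty\). If \(D=T\) this changes nothing, and otherwise Lemma~\ref{lem:forget} applies. From now on all weights are the modified ones.

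Fix an epoch, and let \(I\) consist of \(-\infty\) and the times in \((t_0-D,t_1]\). For \(\mathbf s\in I^k\) and \(t_0\le t\le t_1\), define a row vector \(\mathbf a_t(\mathbf s)\). Its \(j\)th entry is the total weight of the paths \((r_0,\dots,r_t)\) that have \(r_t=j\) and whose last visits to regimes \(1,\dots,k\), up to and including time \(t\), are given by \(\mathbf s\). Put
\[
m(\mathbf s)=\max(t_0,s_1,\dots,s_k),\qquad \mathbf a(\mathbf s)=\mathbf a_{m(\mathbf s)}(\mathbf s).
\]
For \(m\le t\), let \(G(m,t)\) be the ordered product
\[
G(m,t)=\prod_{u=m+1}^{t}P\,\operatorname{diag}\big(0,\dots,0,f_{k+1}(u),\dots,f_M(u)\big),
\]
with \(G(m,m)\) the identity. A path with last visits \(\mathbf s\) uses only i.i.d.\ regimes after time \(m(\mathbf s)\), so
\begin{equation}\label{eq:coast}
\mathbf a_t(\mathbf s)=\mathbf a(\mathbf s)\,G(m(\mathbf s),t)\qquad(t\ge m(\mathbf s)).
\end{equation}

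A \emph{line} in direction \(i\) is obtained by fixing every coordinate of \(\mathbf s\) except the \(i\)th. Its \emph{level} \(m\) is the maximum of \(t_0\) and the fixed coordinates. On a given line, write \(\mathbf a[s]\) for the value of \(\mathbf a\) at the point whose \(i\)th coordinate is \(s\).

\begin{lemma}[One line]\label{lem:line}
On a line of level \(m\), given \(\mathbf a[s]\) for \(s\le m\), the vectors \(\mathbf a[t]\) for \(m<t\le t_1\) can be computed by \(O(D\log(2D))\) additions and multiplications of nonnegative numbers, together with batches of sums as in Corollary~\ref{cor:kernel} of total size \(O(D\log(2D))\).
\end{lemma}

\begin{proof}
For \(t>m\), only the \(i\)th entry of \(\mathbf a[t]\) can be nonzero. Split the paths according to their preceding visit \(s\) to regime \(i\). By \eqref{eq:coast}, this entry is
\begin{equation}\label{eq:rec}
\sum_{s\in I,\ s<t}\big(\mathbf a[s]\,G(\max(m,s),t-1)\,P\big)_i\ f_i(s,t).
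\end{equation}
If \(\max(m,s)\le t'<t\), the first factor of the summand equals
\[
\sum_{j=1}^M\big(\mathbf a[s]\,G(\max(m,s),t')\big)_j\ \big(G(t',t-1)P\big)_{ji}.
\]
This separates \(s\) from \(t\). The contribution of a set of times \(s\le t'\) to a set of times \(t>t'\) is therefore given by \(M\) batches of the kind in Corollary~\ref{cor:kernel}.

Use this first with \(t'=m\), for all \(s\le m\) and all \(t>m\). Then process the interval \((m,t_1]\) recursively. Split it at its midpoint \(t'\), process the left half, add the contribution of the left half to the right half, and process the right half. When the recursion reaches a single time \(t\), every term of \eqref{eq:rec} has been added exactly once. At each split, the matrices \(G(s,t')\) and \(G(t',t-1)\) are found by successive multiplications, with work linear in the length of the interval. The recursion has depth \(O(\log(2D))\).
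\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
At the start of an epoch, the values \(\mathbf a(\mathbf s)\) with \(m(\mathbf s)=t_0\) are known. For \(t_0=0\) they come directly from \(\pi\) and \(x_0\).

Process all lines in increasing order of level. Consider a point with \(m(\mathbf s)>t_0\). If two coordinates attain the maximum, then \(\mathbf a(\mathbf s)=0\). Otherwise \(\mathbf a(\mathbf s)\) is computed on the line in the direction of the largest coordinate, whose level is less than \(m(\mathbf s)\). So the inputs to Lemma~\ref{lem:line} are always available.

At the end of the epoch, apply \eqref{eq:coast} with \(t=t_1\), and add together the vectors whose indices coincide once visits at or before \(t_1-D\) are forgotten. This gives the starting values for the next epoch. After the last epoch, the sum of all entries is the likelihood.

There are at most \(k(2D+1)^{k-1}\) lines in each of at most \(2T/D\) epochs. By Lemma~\ref{lem:line} and Corollary~\ref{cor:kernel}, the total time is \(TD^{k-1}b^{O(1)}\), provided that \(O(b)\) bits per number suffice. Since \(D=O(b\min(T,\tau))\), this is the stated bound.

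To check the precision, record zeros exactly and store every other number by its logarithm, which has size at most \(2^{O(b)}\). Carry out each operation and each batch with error at most \(2^{-b'}\) in the logarithm. Apart from this new error, the error of a nonnegative sum is at most the largest error of its terms, and the error of a product is the sum of the errors of its factors.

Each matrix \(G\) therefore has error \(O(T)2^{-b'}\). Both \eqref{eq:rec} and \eqref{eq:coast} are linear in the earlier values of \(\mathbf a\). So each application of \eqref{eq:rec}, and each change of epoch, increases the largest error among its inputs by at most \(T^{O(1)}2^{-b'}\). A chain of such steps has length \(O(T)\). Hence some \(b'=O(b)\) makes the final error at most \(2^{-b-1}\), and Lemma~\ref{lem:forget} accounts for the rest.
\end{proof}

\section{Conclusions}\label{sec:end}

For stationary Gaussian regimes, the \(T^{k+1}\) cost of the forward algorithm of \cite{BLN} can be lowered to \(T^k\), up to a polynomial in the precision. When the relaxation times are at most \(\tau\le T\), it can be lowered to \(T\tau^{k-1}\). For \(k\ge2\) and two i.i.d.\ regimes, neither bound can be improved by a power of \(T\) unless Hypothesis~\ref{hyp} fails. The same holds with more i.i.d.\ regimes, since unused ones can be added. The smoothed probabilities obey the same lower bound, though we have proved the matching upper bound only for the loglikelihood.

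Three cases are left open. The first is \(M=k+1\). An i.i.d.\ Gaussian regime is an AR(1) regime with coefficient zero, so for \(k\ge3\) our results place the conditional exponent between \(k-1\) and \(k\), but do not determine it. The second is that of transition probabilities bounded away from zero, where the parity argument of Lemma~\ref{lem:regular} fails. The third is that of data drawn from the model being evaluated, to which a worst-case lower bound does not apply.

\end{document}
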